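\documentclass[twoside]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sss}{(\underline{s},\overline{s},S)}

\title{The worst-case performance of $\sss$ maintenance policies under shocks and progressive deterioration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Junca's model of a system that deteriorates through compound Poisson shocks and state dependent wear, where a repair from level $x$ to level $y$ costs $H(y)-H(x)+k$. For each continuous, strictly increasing $H$ and each initial level, we find the exact fraction of the optimal discounted profit that $\sss$ policies guarantee when the other data are arbitrary. It is $1/2$ if $H$ is concave and the system starts new. In every other case it is $0$, and it remains $0$ with any fixed number of repair intervals. In particular, the optimality of $\sss$ policies asserted for this model does not hold in general. The factor $1/2$ comes from a sharp additive bound: for concave $H$ and a new system, restricting to these policies loses at most the value of a system that is never repaired.
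\end{abstract}

\section{Introduction}

A bridge, a pavement or a machine loses performance gradually through wear and abruptly through shocks. If its condition is monitored, it can be repaired at any moment and by any amount, and the cost of repairs must be weighed against the benefit of a longer and better service. Since maintenance rules used in practice have few parameters, it matters how much profit such rules give up.

Junca and S\'anchez-Silva \cite{JS} formulated maintenance under shocks as an impulse control problem. Junca \cite{J} added progressive deterioration, with repair cost $H(y)-H(x)+k$, and introduced $\sss$ policies. These repair up to $S$ when the level is in $[\underline s,\overline s]$, wait above this interval and let the system die below it. Theorem 5.1 of \cite{J} states that such a policy $\nu^*$ is always optimal. Its proof uses the continuity at $\underline s$ of the profit of $\nu^*$ as a function of the initial level. This continuity is not established there, and our examples show that the statement fails under the hypotheses of \cite{J}.

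Our aim is to determine exactly what these policies do guarantee. Normalize the levels to $[0,1]$, where $1$ is a new system, and fix a continuous, strictly increasing $H$. Let $\rho_n(H,r)$ be the worst case, over the remaining data, of the fraction of the optimal profit that can be approached from level $r$ by policies that repair on a union of $n$ intervals. We prove that
\[
\rho_1(H,1)=\tfrac12\quad\text{if $H$ is concave},
\]
\[
\rho_n(H,r)=0\quad\text{for every $n$, if $H$ is not concave or $r<1$}.
\]
For concave $H$ we prove more. Let $U(1)$ be the value of a new system that is never repaired. Up to an arbitrarily small error, one policy with $S=1$, possibly the one that never repairs, loses at most $U(1)$ on a new system and at most $2U(1)$ at every other initial level. This needs no assumption on the shock distribution and no concavity of the benefit. If $H$ has any failure of concavity, however slight, the loss with $n$ intervals can be an arbitrarily large multiple of $U(1)$.

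In inventory models with similar dynamics, $(s,S)$ policies are optimal under suitable assumptions on the costs, see \cite{BLS,BJ}. In the dividend problem, which shares with ours an absorbing failure state, several bands may be needed, see \cite{AM}. Worst-case guarantees for simple inventory policies are proved in \cite{John,Hu}. Those results compare sums of non-negative costs, and do not apply to a profit that is a difference of benefits and costs. Our proofs use two familiar devices: infimal convolution, as in the theory of viscosity solutions \cite{CIL}, and the choice of a parameter so that the surplus of a cycle balances the fixed cost, as in $(s,S)$ theory \cite{Zheng}. We take the model from \cite{J}, but use none of its results.

Sections \ref{dynamics} and \ref{impulse} present the model and the classes of policies. Section \ref{super} constructs supersolutions for two elementary cost functions, and Section \ref{policy} combines them into the guarantee for concave costs. Section \ref{examples} gives the matching examples and the exact worst-case ratio. Section \ref{future} lists the remaining questions.

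\section{System dynamics}\label{dynamics}

After an affine change of variable, the failure threshold is $0$ and the maximum level is $1$. Without maintenance the level follows
\[
R_t=r-\int_0^tc(R_s)\,ds-\sum_{i=1}^{N_t}Y_i .
\]
The wear rate $c$ is positive, non-increasing and Lipschitz on $[0,1]$, and is extended by $c(0)$ to the left. The process $N$ is Poisson with intensity $\lambda>0$. The shocks $Y_i$ are independent of $N$ and of each other, with common distribution $F$ on $[0,\infty)$. The system fails at $\tau^0=\inf\{t\ge0:R_t<0\}$, and $\tau^0\le 1/c(1)$.

\section{Impulse control}\label{impulse}

A \emph{policy} $\nu$ consists of stopping times $\tau_i\uparrow\infty$, possibly infinite, and amounts $\zeta_i\in[0,1-R^\nu_{\tau_i}]$ determined by the history up to $\tau_i$. Here
\[
R^\nu_t=r-\int_0^tc(R^\nu_s)\,ds-\sum_{i=1}^{N_t}Y_i+\sum_{\tau_i<t}\zeta_i,
\]
so $R^\nu_{\tau_i}$ is the level just before the $i$-th repair. With $\tau^\nu=\inf\{t\ge0:R^\nu_t<0\}$, the profit is
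\[
J(r,\nu)=\E_r\Big[\int_0^{\tau^\nu}e^{-\delta t}G(R^\nu_t)\,dt-\sum_{\tau_i<\tau^\nu}e^{-\delta\tau_i}\big(H(R^\nu_{\tau_i}+\zeta_i)-H(R^\nu_{\tau_i})+k\big)\Big],
\]
and $V(r)=\sup_\nu J(r,\nu)$. Throughout, $\delta,k>0$, the benefit $G$ is continuous, non-negative and non-decreasing, and $H$ is continuous and strictly increasing. We normalize $H(0)=0$. Merging simultaneous repairs only saves cost, so we take the finite $\tau_i$ to be distinct.

\begin{definition}
A policy is an \emph{$n$-band policy} if there is a union $I\subset[0,1]$ of at most $n$ closed intervals such that the policy repairs exactly when the level is in $I$, each time to a level outside $I$. This level may depend on the whole history. We write $W_n(r)$ for the supremum of $J(r,\nu)$ over $n$-band policies.
\end{definition}

An $\sss$ policy is a $1$-band policy with $I=[\underline s,\overline s]$ and a fixed target $S>\overline s$. We also count the policy that never repairs as an $\sss$ policy, and denote its profit by $U$. Thus $0\le U\le W_1\le W_2\le\dots\le V$.

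For fixed $H$, a \emph{system} is a choice of $(c,\lambda,F,G,\delta,k)$. We call it \emph{regular} if $G$ is strictly increasing and the support of $F$ contains $[0,1]$. Regular systems satisfy all the hypotheses of \cite{J}. We define
\begin{equation}\label{rho}
\rho_n(H,r)=\inf\Big\{\frac{W_n(r)}{V(r)}:\ \text{regular systems with }V(r)>0\Big\}.
\end{equation}
The next lemma allows us to ignore regularity when constructing examples.

\begin{lemma}\label{perturb}
Given a system and $\epsilon>0$, there is a regular system whose functions $\hat U,\hat V,\hat W_n$ satisfy $U\le\hat U\le U+\epsilon$, $V\le\hat V\le V+\epsilon$ and $\hat W_n\le W_n+\epsilon$. Hence the infimum in \eqref{rho} may be taken over all systems with $V(r)>0$.
\end{lemma}
\begin{proof}
Let $0<\eta<\delta$. If $[0,1]\setminus\operatorname{supp}F$ is not empty, add an independent Poisson stream of shocks with intensity $\eta$ and sizes uniform on this set, and replace $\delta$ by $\delta-\eta$. The first added shock is recognized by its size. Until it occurs, a policy of the new system acts as a policy of the old one, which is $n$-band if the former is. The expected profit collected until then equals the profit of that policy in the old system. The expected profit collected afterwards is at most $\eta G(1)/(\delta(\delta-\eta))$, and is non-negative if repairs are discontinued. Finally, adding $\eta x$ to $G(x)$ raises every profit by an amount in $[0,\eta/(\delta-\eta)]$. It suffices to take $\eta$ small.
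\end{proof}

It is convenient to regard discounting as a shock of infinite size. Let $\Pi$ be the measure on $[0,\infty]$ equal to $\lambda F$ plus a mass $\delta$ at $\infty$. Let $\cC$ be the class of bounded Borel functions on $(-\infty,1]$ that are Lipschitz on $[0,1]$. With the convention $f(-\infty)=0$, put
\[
\cD f(x)=\int\big(f(x)-f(x-z)\big)\Pi(dz),\qquad \cL f=cf'+\cD f,
\]
\[
q(b)=\int\min(z,b)\,\Pi(dz),\qquad b\ge0.
\]
Between shocks $R$ decreases at speed at least $c(1)$, so it spends no time in Lebesgue null sets. Dynkin's formula therefore holds for $f\in\cC$ and stopping times $\tau\le\tau^0$:
\begin{equation}\label{dynkin}
f(r)=\E_r\Big[\int_0^\tau e^{-\delta t}\cL f(R_t)\,dt+e^{-\delta\tau}f(R_\tau)\Big].
\end{equation}
Relations involving $\cL$ are understood almost everywhere. For bounded Borel $g\ge0$ on $[0,1]$ let
\[
U^g(r)=\E_r\int_0^{\tau^0}e^{-\delta t}g(R_t)\,dt,
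\]
which vanishes for $r\le0$. Note that $U=U^G$. The following standard facts are proved in Appendix \ref{app}.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] $U^g\in\cC$ and $\cL U^g=g$. If $g$ is continuous, then $U^g\in C^1[0,1]$ and the equation holds everywhere on $[0,1]$.
\item[(b)] If $g$ is non-decreasing, then so is $U^g$, and increasing the wear rate does not increase $U^g$.
\item[(c)] If $f\in\cC$ vanishes on $(-\infty,0]$ and $\cL f\le g$ on $[0,x]$, then $f(x)\le U^g(x)$.
\item[(d)] If $f\in\cC$ is non-negative, $\cL f\ge G$, and $f(y)-f(x)\le H(y)-H(x)+k$ for $0\le x\le y\le1$, then $V\le f$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\section{Supersolutions}\label{super}

A piecewise linear concave cost is a positive combination of functions $\min(x,w)$. In this section we treat these elementary costs, with no fixed cost. The point is to find supersolutions that exceed the value of the unmaintained system by a controlled amount. In both lemmas $g$ is continuous, non-negative and non-decreasing on $[0,1]$.

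\subsection{Linear cost}

\begin{lemma}\label{linear}
Let $b\ge0$ and suppose that $g\le c+q(b)$ on $[0,1]$. There is a non-decreasing, $1$-Lipschitz function $f$ on $(-\infty,1]$, vanishing on $(-\infty,-b]$, such that $\cL f\ge g$,
\[
f\le U^g(1)+b,\qquad\text{and}\qquad f(x)\le2U^g(1)\quad\text{for }0\le x\le1-b.
\]
\end{lemma}
\begin{proof}
Let $\theta=g/(c+q(b))$ on $[0,1]$, extended by $0$ to the left and by $\theta(1)$ to the right. It is non-decreasing, takes values in $[0,1]$, and is continuous except possibly at $0$. Let $\Theta(x)=\int_0^x\theta$ and define
\[
f(x)=\min_{y\le x}\Big\{U^g(y)+\int_y^{x+b}\theta\Big\}=\Theta(x+b)+\mu(x),\qquad \mu(x)=\min_{y\le x}\,(U^g-\Theta)(y).
\]
Then $f\ge0$, and $f=0$ on $(-\infty,-b]$. Since $\mu$ is Lipschitz and non-increasing, $f$ is Lipschitz with $f'\le1$.

Let $y$ be a minimizer for $x$. Using $y-z$ as a competitor for $x-z$, we get for all $z\ge0$
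\begin{align}
f(x)-f(x-z)&\ge U^g(y)-U^g(y-z)+\int_0^z\big(\theta(x+b-t)-\theta(y-t)\big)dt\nonumber\\
&\ge U^g(y)-U^g(y-z)+\big(\theta(x)-\theta(y-)\big)\min(z,b).\label{shift}
\end{align}
In particular $f$ is non-decreasing. Inequality \eqref{shift} extends to $z=\infty$, and integration gives
\begin{equation}\label{shift2}
\cD f(x)\ge\cD U^g(y)+\big(\theta(x)-\theta(y-)\big)q(b).
\end{equation}
Let $x\in(0,1)$ be a point where $\mu$ is differentiable. There are two cases.
\begin{itemize}
\item $y=x$ is a minimizer. Then $\mu$ touches $U^g-\Theta$ from below at $x$, so $f'(x)=\theta(x+b)-\theta(x)+(U^g)'(x)\ge(U^g)'(x)$. By \eqref{shift2}, $\cL f(x)\ge\cL U^g(x)=g(x)$.
\item $y=x$ is not a minimizer. Then $\mu$ is constant near $x$, so $f'(x)\ge\theta(x)$, and there is a minimizer $y\in[0,x)$. If $y>0$, then $(U^g)'(y)=\theta(y)$, so $\cD U^g(y)=g(y)-c(y)\theta(y)=\theta(y-)q(b)$. If $y=0$, both $\cD U^g(y)$ and $\theta(y-)$ vanish. Either way \eqref{shift2} gives $\cD f(x)\ge\theta(x)q(b)$, and $\cL f(x)\ge\theta(x)(c(x)+q(b))=g(x)$.
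\end{itemize}

The choice $y=x$ gives $f(x)\le U^g(x)+\int_x^{x+b}\theta\le U^g(1)+b$. For $0\le x\le1-b$, let $\chi=(\Theta-\Theta(x))^+$. For $t\le x+b$ we have $\chi'(t)\le\theta(t)$ and $\chi(t)-\chi(t-z)\le\theta(t)\min(z,b)$, so $\cL\chi\le g$ on $[0,x+b]$. Lemma \ref{basic}(c) yields $\int_x^{x+b}\theta=\chi(x+b)\le U^g(1)$, which proves the last bound.
\end{proof}

\subsection{Linear cost with a free upper zone}

For $0\le a\le w\le1$ let $\varphi_{a,w}(x)=(\min(x,w)-a)^+$ and
\[
\psi_{a,w}(x)=\begin{cases}c(x)+q(w-a),&0\le x<w,\\ \cD\varphi_{a,w}(x),&w\le x\le1.\end{cases}
\]
We have $\cD\varphi_{a,w}\le q(w-a)$ everywhere, and $\cD\varphi_{a,w}$ is continuous and non-increasing on $[w,1]$. Hence $\psi_{a,w}$ is non-increasing and
\begin{equation}\label{psi}
\cL\varphi_{a,w}\le\psi_{a,w},\qquad \psi_{a,w}\ge\delta(w-a).
\end{equation}
Also, $\psi_{a,w}$ depends continuously on $a$ in the supremum norm.

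\begin{lemma}\label{flat}
Let $0\le a\le w\le1$. There is a non-negative, non-decreasing, $1$-Lipschitz function $f$ on $(-\infty,1]$, constant on $[w,1]$, such that
\[
\cL f\ge\min(g,\psi_{a,w}),\qquad f(1)=\varphi_{a,w}(1)+U^g(1),\qquad f\le\varphi_{a,w}+2U^g(1).
\]
\end{lemma}
\begin{proof}
Write $\varphi=\varphi_{a,w}$, $\psi=\psi_{a,w}$, $\ell=w-a$ and $\bar U=U^g(1)$. Let $\gamma=\sup_{[0,1]}\min(g,\psi)$ and $\tilde g=\min(g,\gamma)$. Then $\min(\tilde g,\psi)=\min(g,\psi)$ and $\tilde g(1)=\gamma$. As $g$ and $\psi$ are monotone in opposite directions, $\gamma\le\max(g(x),\psi(x))$ for every $x$. Thus
\begin{equation}\label{either}
\text{for every $x\in[0,1]$,}\quad\tilde g(x)=\gamma\quad\text{or}\quad\psi(x)\ge\gamma.
\end{equation}
Let $c_0=\max\{c(w),\gamma-q(\ell)\}$ and $\tilde c=\max(c,c_0)$. Since $(\gamma-c_0)^+\le q(\ell)$, there is $b\in[0,\ell]$ with $q(b)=(\gamma-c_0)^+$. Then $\tilde g\le\tilde c+q(b)$. Let $f_0$ be the function given by Lemma \ref{linear} for $\tilde g$ and the wear rate $\tilde c$. By Lemma \ref{basic}(b), and because $a+b\le1$,
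\begin{equation}\label{f0}
\tilde cf_0'+\cD f_0\ge\tilde g,\qquad f_0\le\bar U+b,\qquad f_0(a)\le2\bar U.
\end{equation}
We define
\[
f(x)=\max\big\{f_0(x),\ \bar U+\min(x,w)-a\big\}.
\]
This function is non-negative, non-decreasing and $1$-Lipschitz, and equals $\bar U+\ell$ on $[w,1]$. Moreover,
\begin{equation}\label{f0up}
f_0(x)\le\min\{f_0(a)+(x-a)^+,\ \bar U+\ell\}\le\max\{f_0(a),\bar U\}+\varphi(x),
\end{equation}
so $f\le\varphi+2\bar U$. We check that $\cL f\ge\min(\tilde g,\psi)$ on three sets.

\emph{Points $x<w$.} On $(-\infty,w]$ the function $f-f_0$ is non-negative and non-decreasing, so $\cL f\ge\cL f_0$ on $[0,w)$. If $c(x)\ge c_0$, then $\cL f_0(x)\ge\tilde g(x)$. If $c(x)<c_0$, then $c_0>c(w)$, so $c_0=\gamma-q(\ell)$ and $\psi(x)<\gamma$. By \eqref{either} and \eqref{f0},
\[
\cL f_0(x)\ge\gamma-(c_0-c(x))=\psi(x).
\]

\emph{Points $x\ge w$ with $\tilde g(x)=\gamma$.} Since $\cL f=\cD f$ on $(w,1]$, it suffices to show that $\cD f(x)\ge\psi(x)$ at every such point. For $t\le x$ let
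\[
\Delta(t)=f(t)-\varphi(t)-\bar U=\max\big\{f_0(t)-\varphi(t)-\bar U,\ -(a-t)^+\big\},
\]
with $\Delta(-\infty)=-\bar U$. As $\Delta(x)=0$,
\begin{equation}\label{Delta}
\psi(x)-\cD f(x)=\int\Delta(x-z)\,\Pi(dz).
\end{equation}
If $f_0(a)\le\bar U$, then $\Delta\le0$ by \eqref{f0up} and we are done. Suppose that $f_0(a)>\bar U$. We claim that, for $t=x-z$,
\begin{equation}\label{claim}
\Delta(t)\le\min(z,b)-\big(f_0(x)-f_0(t)\big).
\end{equation}
For the first term in the maximum defining $\Delta$, note that $\varphi(t)\ge(\ell-z)^+\ge(b-z)^+$, so
\[
f_0(x)\le\bar U+b\le\bar U+\varphi(t)+\min(z,b).
\]
For the second term, note that $f_0(x)-f_0(t)\le z$ and also
\[
f_0(x)-f_0(t)\le\bar U+b-f_0(a)+(a-t)^+\le b+(a-t)^+.
\]
This proves \eqref{claim}, so \eqref{Delta} is at most $q(b)-\cD f_0(x)$. By \eqref{f0}, $\cD f_0\ge\tilde g-\tilde c$ almost everywhere on $[0,1]$, hence everywhere by continuity. Since $\cD f_0\ge0$ and $\tilde c(x)=c_0$, we get $\cD f_0(x)\ge(\gamma-c_0)^+=q(b)$, as required.

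\emph{Points $x\ge w$ with $\tilde g(x)<\gamma$.} Let $u>x$ be the first point where $\tilde g=\gamma$. By \eqref{either} and the continuity of $\psi$ on $[w,1]$, we have $\psi(u)\ge\gamma$. The function $\cD f$ is non-increasing on $[w,1]$, because $f$ is non-decreasing and is constant there. The previous case now gives $\cD f(x)\ge\cD f(u)\ge\psi(u)\ge\gamma$.
\end{proof}

\section{Policy guarantee for concave costs}\label{policy}

We now split the benefit into one part that is paid for by the fixed cost and one part for each elementary cost. The point where the first part vanishes is the threshold $\overline s$.

\begin{theorem}\label{guarantee}
Let $H$ be concave. For every system and every $\epsilon>0$ there is a policy $\nu$, which either never repairs or is an $(\underline s,\overline s,1)$ policy, such that
\[
J(1,\nu)\ge V(1)-U(1)-\epsilon,\qquad J(r,\nu)\ge V(r)-2U(1)-\epsilon\quad\text{for all }r\in[0,1].
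\]
If $H$ is also piecewise linear, we can take $\epsilon=0$. Consequently,
\[
W_1(1)\ge\max\{U(1),\,V(1)-U(1)\}\ge\tfrac12V(1),
\]
and the same holds for the supremum over $\sss$ policies.
\end{theorem}
\begin{proof}
Suppose first that $H$ is piecewise linear, so that $H(x)=\sum_{i=1}^dh_i\min(x,w_i)$ with $h_i>0$ and $0<w_i\le1$.

\emph{The policy.} For $B\ge0$ let
\[
\varphi=(B-H(1)+H)^+1_{[0,1]},\qquad a=H^{-1}\big((H(1)-B)^+\big),\qquad a_i=\min(a,w_i).
\]
Then $\varphi=\varphi(0)1_{[0,1]}+\sum_{i=1}^dh_i\varphi_{a_i,w_i}$. Define the non-increasing functions
\[
\psi_0(x)=\varphi(0)\,\Pi((x,\infty]),\qquad\psi_i=h_i\psi_{a_i,w_i}\ \ (1\le i\le d),\qquad\Psi=\sum_{i=0}^d\psi_i.
\]
We have $\cL(\varphi(0)1_{[0,1]})=\psi_0$, so \eqref{psi} gives $\cL\varphi\le\Psi$ and $\Psi\ge\delta B$. Let
\[
f_*=U^{(G-\Psi)^+}.
\]
The number $f_*(1)$ is continuous in $B$ and vanishes for large $B$. We fix the least $B\ge0$ for which $f_*(1)\le k$. Thus $B=0$ or $f_*(1)=k$.

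As $G-\Psi$ is non-decreasing, there is $u\in[0,1]$ with $G<\Psi$ on $[0,u)$ and $G\ge\Psi$ on $(u,1]$. The function $f_*$ is non-decreasing, takes values in $[0,k]$ and vanishes on $(-\infty,u]$. In particular $u<1$ if $B>0$. If $B>0$ and $a\le u$, let $\nu$ be the $(a,u,1)$ policy. Otherwise let $\nu$ never repair.

\emph{A lower bound for its profit.} Let $\underline f=\varphi+f_*$. We claim that
\begin{equation}\label{lower}
J(r,\nu)\ge\underline f(r)\ge0\quad\text{for all }r\in[0,1].
\end{equation}
On $(u,1]$ we have $\cL\underline f=\cL\varphi+G-\Psi\le G$. Below $\min(a,u)$ we have $\underline f=0$ and $\cL\underline f=0$. If $\nu$ never repairs, then $a\ge u$ and $a>0$, since $B=0$ gives $a=1$. In that case $\underline f(0)=0$ and \eqref{lower} follows from Lemma \ref{basic}(c).

In the other case $\underline f(1)=B+k$, so
\[
\underline f(x)=\underline f(1)-\big(H(1)-H(x)+k\big)\quad\text{for }x\in[a,u].
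\]
Moreover $\underline f$ vanishes at failure, since failure by wear is possible only if $a>0$. Applying \eqref{dynkin} between consecutive repairs, we find that $\underline f(r)$ is at most the expected profit up to and including the $j$-th repair, plus $\underline f(1)\E_r[e^{-\delta\tau_j}1_{\{\tau_j<\tau^\nu\}}]$. The cycles starting from level $1$ have positive, independent and identically distributed lengths. Letting $j\to\infty$ therefore proves \eqref{lower}.

\emph{An upper bound for the value function.} With the conventions $\psi_i(0-)=\infty$ and $\psi_i(1+)=0$, the continuity of $G$ gives $\Psi(u+)\le G(u)\le\Psi(u-)$. Hence there are $\alpha_0,\dots,\alpha_d\ge0$ with sum $1$ such that $\psi_i(u+)\le\alpha_iG(u)\le\psi_i(u-)$. By monotonicity, $\alpha_iG\le\psi_i$ on $[0,u)$ and $\alpha_iG\ge\psi_i$ on $(u,1]$ for all $i$. So, except possibly at $u$,
\begin{equation}\label{split}
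\sum_{i=0}^d\min(\alpha_iG,\psi_i)=\min(G,\Psi).
\end{equation}
For $1\le i\le d$ let $f_i$ be given by Lemma \ref{flat} for $a_i$, $w_i$ and $g=\alpha_iG/h_i$. Put
\[
f=f_*+\varphi(0)1_{[0,1]}+\sum_{i=1}^dh_if_i.
\]
By \eqref{split}, $\cL f\ge(G-\Psi)^++\min(G,\Psi)=G$. For $0\le x\le y\le1$,
\[
f(y)-f(x)\le k+\sum_{i=1}^dh_i\big(\min(y,w_i)-\min(x,w_i)\big)=k+H(y)-H(x).
\]
Lemma \ref{basic}(d) gives $V\le f$. Together with \eqref{lower},
\[
V(r)-J(r,\nu)\le\sum_{i=1}^dh_i\big(f_i(r)-\varphi_{a_i,w_i}(r)\big).
\]
By Lemma \ref{flat}, the $i$-th term is at most $2\alpha_iU(1)$, and equals $\alpha_iU(1)$ at $r=1$. This proves both bounds with $\epsilon=0$.

\emph{General concave cost.} Let $\tilde H$ be a piecewise linear interpolant of $H$. It is concave and strictly increasing. A policy with non-negative profit under either cost satisfies $k\,\E_r\sum_{\tau_i<\tau^\nu}e^{-\delta\tau_i}\le G(1)/\delta$. Its two profits therefore differ by at most $2\|H-\tilde H\|_\infty G(1)/(\delta k)$. Only such policies matter for $V$, and by \eqref{lower} the policy constructed for $\tilde H$ is one of them. Since $U$ does not depend on the cost, a sufficiently fine interpolation completes the proof.
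\end{proof}

\begin{remark}\label{uniform}
We have $U(1)\le G(1)/c(1)$. For concave $H$ the loss is therefore bounded independently of $\delta$, $k$, $H$ and the shocks, although $V$ may be of order $1/\delta$.
\end{remark}

\section{Worst-case examples}\label{examples}

\subsection{The factor one half}

In the first example a system survives a shock only if it is kept almost new, and afterwards it lives on only if it is repaired just above failure. One band can do either of these things, but not both.

\begin{proposition}\label{half}
Let $H$ be concave and $0<g_0\le g_1<\min\{H(\frac12),H(1)-H(\frac12)\}$. There is a sequence of regular systems along which
\[
U(1)\to g_0,\qquad W_1(1)\to g_1,\qquad V(1)\to g_0+g_1.
\]
\end{proposition}
\begin{proof}
By Lemma \ref{perturb} and the inequality $V(1)\le W_1(1)+U(1)$, it suffices to find systems, regular or not, with $\limsup U(1)\le g_0$, $\limsup W_1(1)\le g_1$ and $\liminf V(1)\ge g_0+g_1$.

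For small $\epsilon>0$ let $\omega=\big(\epsilon+\max_x(H(x+\epsilon)-H(x))\big)^{1/2}$, which tends to $0$ with $\epsilon$. Take $\lambda=1$, $\delta=k=\epsilon$, shocks of size $1-3\epsilon$, and the constant wear rate $c=\epsilon/\omega$. Thus wear removes $\epsilon$ in time $\omega$, and a repair of size $\epsilon$ costs at most $\omega^2$. Let $G$ equal $g_0$ on $[0,1-3\epsilon]$ and $g_1$ on $[1-\epsilon,1]$, and be linear in between.

Without repairs, any shock after time $3\omega$ is fatal. So $U(1)\le3\omega g_1+g_0$.

Next consider the policy that repairs from $1-\epsilon$ to $1$ and from $\epsilon$ to $2\epsilon$. The first shock takes the level into $[2\epsilon,3\epsilon]$ and the second is fatal. There are at most $t/\omega$ repairs by time $t$, so
\[
V(1)\ge\frac{g_1}{1+\epsilon}+\frac{g_0}{(1+\epsilon)^2}-2\omega.
\]

Finally, consider a $1$-band policy with repair interval $I$. We single out some of its repairs as \emph{major}.
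\begin{itemize}
\item If $I$ meets $[\frac12,1]$, a repair is major when it starts in $[0,3\epsilon]$. It then ends above $\frac12$. Within time $3\omega$ of any shock there is a major repair or a failure.
\item Otherwise, a repair is major when it ends in $[1-3\epsilon,1]$. It then starts below $\frac12$. Any shock that comes after more than $3\omega$ units of time without a major repair is fatal.
\end{itemize}
In both cases, from time $0$ or from a major repair, the conditional expected time until the next major repair or failure is at most $1+3\omega$. For small $\epsilon$ a major repair costs at least $g_1(1+3\omega)$, which cancels the expected benefit of the period that follows it. Hence $W_1(1)\le g_1(1+3\omega)$.
\end{proof}

\subsection{Non-concave costs and used systems}

The remaining examples rest on one construction. If the expected cost of a shock increases with the level somewhere, an increasing benefit can oscillate around it. The best moment to end a repair cycle is then not described by $n$ intervals, and the fixed cost can be set so that no $n$-band cycle is profitable.

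Let $K$ be continuous and non-decreasing on $(-\infty,1]$, with $K=0$ on $(-\infty,0]$. Take $\lambda=1$, a constant wear rate $c$, and shocks $Y$ uniform on $[s,2s]$, where $s>0$. We let the uncontrolled process continue below $0$, where we set $G=0$. Define
\[
D(x)=K(x)-\E K(x-Y),
\]
\[
\Gamma_\delta(x,\tau)=\E_x\Big[\int_0^\tau e^{-\delta t}G(R_t)\,dt+e^{-\delta\tau}K(R_\tau)\Big]-K(x),
\]
and let $\tau_I=\tau^0\wedge\inf\{t\ge0:R_t\in I\}$. For bounded $\tau$ we have $\Gamma_\delta(x,\tau)\uparrow\Gamma_0(x,\tau)$ as $\delta\downarrow0$.

\begin{lemma}\label{cycle}
Suppose that $0\le p<p'<p+s$, $p'+18s\le1$ and $D(p)<D(p')$. For every $n$ there are $c,k>0$ and a benefit $G$ vanishing on $[0,p]$ such that:
\begin{enumerate}
\item[(a)] $\Gamma_0(x,\tau_I)\le k$ for all $x\in[0,1]$ and all unions $I$ of at most $n$ closed intervals;
\item[(b)] $\Gamma_0(S,\tau^*)>k$ for some $S\in(p+4s,1]$ and some bounded stopping time $\tau^*>0$ with $R_{\tau^*}>p-3s$.
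\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The benefit.} By continuity there are $p<x_1<\dots<x_{4n+2}<p'$ with $0<D(x_1)<\dots<D(x_{4n+2})$. Choose $\epsilon>0$ so that the numbers $D(x_j)+2(-1)^j\epsilon$ are still positive and increasing, and let $A=2\max D+2\epsilon$. Let $G$ equal $0$ on $(-\infty,p]$, $D(x_j)+2(-1)^j\epsilon$ at $x_j$, and $A$ on $[p',1]$, with linear interpolation. Put $g=G-D$. Then $g\le A$ everywhere, $g\le0$ on $(-\infty,p]$, and $g\ge A/2\ge\epsilon$ on $[p',1]$. Choose $\kappa>0$ so that the intervals $Q_j=[x_j-2\kappa,x_j+2\kappa]$ are disjoint subsets of $(p,p')$ and $(-1)^jg\ge\epsilon$ on $Q_j$.

\emph{The stopping problem without wear.} Let $v=K$ on $(-\infty,p]$ and
\[
v(x)=\max\{K(x),\ G(x)+\E v(x-Y)\}.
\]
Since $Y\ge s$, the function $v$ is obtained from $K$ by finitely many iterations of the right-hand side. It is therefore continuous and non-decreasing. Define
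\[
\xi=v-K\ge0,\qquad\sigma(x)=v(x)-\E v(x-Y)-G(x)\ge0.
\]
Then $\xi(x)=(g(x)+\E\xi(x-Y))^+$, and $\sigma=0$ wherever $\xi>0$. On $(p,p')$ we have $\xi=g^+$ and $\sigma=g^-$, because $p'-s<p$. Hence
\begin{equation}\label{loss}
\xi\ge\epsilon\ \text{ on $[p',1]$ and on $Q_j$ for even $j$},\qquad\sigma\ge\epsilon\ \text{ on $Q_j$ for odd $j$}.
\end{equation}
By induction on $l$, $\xi\le lA$ on $(-\infty,p+ls]$ and $\xi\ge(l+1)A/2$ on $[p'+2ls,1]$. So $\xi^*=\max\xi\ge5A$, and the maximum is attained at some $S>p+4s$.

Wear can only decrease $v(R_t)$, and the jumps of $v(R_t)$ have compensator $-\int_0^t(G+\sigma)(R_{t'})\,dt'$. Thus, for every $c\ge0$ and every stopping time with finite mean,
\begin{equation}\label{gap}
\Gamma_0(x,\tau)\le\xi(x)-\E_x\Big[\xi(R_\tau)+\int_0^\tau\sigma(R_t)\,dt\Big],
\end{equation}
with equality if $c=0$.

\emph{Proof of (a).} Let $\Sigma_l=Y_1+\dots+Y_l$, whose density is positive on $(ls,2ls)$. If $x\in[p+4s,1]$, then $x-x_j>3s$, so $x-x_j\in(ls,2ls)$ for some integer $l\le1/s$. The event
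\[
E_j(x)=\{|x-\Sigma_l-x_j|<\kappa\text{ for some }1\le l\le1/s\}
\]
therefore has positive probability. This probability is continuous in $x$, so it is at least some $\pi_0>0$ for all $j$ and all $x\in[p+4s,1]$. Let $l_0=\lfloor1/s\rfloor+1$, and let $E$ be the event that the first $l_0$ interarrival times of $N$ lie in $[1,2]$. It is independent of $E_j(x)$. We set
\[
k=\xi^*-\epsilon\,\pi_0\,\mathbb P(E),
\]
which does not depend on $c$ and is at least $4A$. By \eqref{gap}, (a) holds for $x\le p+4s$.

Let now $x>p+4s$ and $c\le\kappa/(2l_0)$. On $E_j(x)\cap E$, some shock takes $R$ into $Q_j$, where it stays for at least one unit of time. Before that shock $R>p+s>p'$. The $2n+1$ convex hulls of the sets $Q_{2i-1}\cup Q_{2i}$ are disjoint, so one of them contains no endpoint of $I$. Consequently, $Q_j\subset I$ for some even $j$, or $Q_j\cap I=\emptyset$ for some odd $j$. For this $j$, on $E_j(x)\cap E$, either the process is stopped in $[p',1]$, or $j$ is even and it is stopped in $Q_j$, or $j$ is odd and it spends a unit of time in $Q_j$ before $\tau_I$. In each case the bracket in \eqref{gap} is at least $\epsilon$ by \eqref{loss}. This proves (a).

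\emph{Proof of (b).} Let $l^*$ be the first $l$ with $\xi(S-\Sigma_l)=0$, and let $T$ be the time of the $l^*$-th shock. Then $1\le l^*\le l_0$ and $S-\Sigma_{l^*}>p-2s$. For $c=0$, equality in \eqref{gap} gives $\Gamma_0(S,T)=\xi^*$. For $c>0$ take $\tau^*=T\wedge c^{-1/2}$. By dominated convergence, $\Gamma_0(S,\tau^*)\to\xi^*>k$ as $c\downarrow0$. Also $R_{\tau^*}>p-2s-\sqrt c$. Any sufficiently small $c$ therefore satisfies (a) and (b).
\end{proof}

For a new system we use $K=H$, and repeat the profitable cycle many times. For a used system the option to abandon it supplies the failure of concavity, whatever $H$ is.

\begin{proposition}\label{zero}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] If $H$ is not concave, there are $c,\lambda,F,G,k$ such that $W_n(1)\le H(1)+k$ for all $\delta>0$, while $V(1)\to\infty$ as $\delta\downarrow0$.
\item[(ii)] For every $H$ and every $r\in[0,1)$ there is a system with $W_n(r)=0<V(r)$.
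\end{enumerate}
\end{proposition}
\begin{proof}
We first check the hypotheses of Lemma \ref{cycle}. In case (i) put $r=1$ and $K=H$ on $[0,1]$. There are $0<x_0-t<x_0+t<1$ with $H(x_0+t)-H(x_0)>H(x_0)-H(x_0-t)$. For $0<\alpha<\beta<1$,
\[
\frac1s\int_\alpha^\beta D=\frac1s\,\E\Big[\int_{\beta-Y}^\beta K-\int_{\alpha-Y}^\alpha K\Big]\longrightarrow\frac32\big(H(\beta)-H(\alpha)\big)\quad\text{as }s\downarrow0.
\]
So for small $s$ the function $D$ is not non-increasing on $[x_0-t,x_0+t]$. By subdivision, this interval contains $p<p'<p+s$ with $D(p)<D(p')$. For small $s$ we also have $p>3s$ and $p'+18s\le1$.

In case (ii) put $K=(H-H(r))^+$ on $[0,1]$, $s=(1-r)/19$, $p=r$ and $p'=r+s/2$. Then $D(p)=0<D(p')$.

In both cases take $c,k,G$ from Lemma \ref{cycle}. The increments of $K$ are at most those of $H$, and $K$ vanishes at failure. Consider a policy with $\E_r\sum_{\tau_i<\tau^\nu}e^{-\delta\tau_i}<\infty$, as otherwise its profit is $-\infty$. Cut its path at the repairs into cycles, each ending at the next repair or at failure. Let $\gamma_0$ be the value of $\Gamma_\delta$ for the initial cycle, and $\gamma_i$ its conditional value for the cycle that follows the $i$-th repair. Replacing $H$ by $K$ and regrouping terms gives
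\begin{equation}\label{cycles}
J(r,\nu)\le K(r)+\gamma_0+\E_r\sum_{\tau_i<\tau^\nu}e^{-\delta\tau_i}(\gamma_i-k).
\end{equation}
There is equality in case (i), and also in case (ii) if all repairs start in $[r,1]$. The term $K(r)+\gamma_0$ is non-negative. It is $0$ in case (ii), since there $G=K=0$ on $(-\infty,r]$.

For an $n$-band policy, Lemma \ref{cycle}(a) gives $\gamma_i\le k$ for all $i\ge0$. Hence $W_n(1)\le H(1)+k$ in case (i), and $W_n(r)=0$ in case (ii).

Let $\delta$ be small enough that $\Gamma_\delta(S,\tau^*)>k$. In case (i), wait until the level is at most $S$ and repair to $S$. From then on, repair to $S$ at the end of each successive copy of $\tau^*$. As $S>p>3s$, the system never fails. By equality in \eqref{cycles},
\[
V(1)\ge e^{-\delta/c}\,\frac{\Gamma_\delta(S,\tau^*)-k}{1-\E_Se^{-\delta\tau^*}}\longrightarrow\infty\quad\text{as }\delta\downarrow0.
\]
In case (ii), repair to $S$ at time $0$ and wait for $\tau^*$. If the level is then above $r$, repair to $S$ and repeat. Otherwise never repair again. Since $G=K=0$ on $(-\infty,r]$, we have $\gamma_i=\Gamma_\delta(S,\tau^*)$ for all $i\ge1$. So $V(r)\ge\Gamma_\delta(S,\tau^*)-k>0$.
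\end{proof}

In case (i), $U(1)\le G(1)/c$ stays bounded as $\delta\downarrow0$. Thus, for non-concave $H$, no multiple of $U(1)$ bounds the loss of $n$-band policies. We can now state the exact worst-case ratio.

\begin{theorem}\label{main}
Let $H$ be continuous and strictly increasing, and let $r\in[0,1]$.
\begin{enumerate}
\item[(i)] If $H$ is concave, then $\rho_1(H,1)=\frac12$.
\item[(ii)] If $H$ is not concave, or if $r<1$, then $\rho_n(H,r)=0$ for every $n\ge1$.
\end{enumerate}
The same values are obtained if the supremum in the numerator of \eqref{rho} is taken only over $\sss$ policies.
\end{theorem}
\begin{proof}
Part (i) follows from Theorem \ref{guarantee} and Proposition \ref{half} with $g_0=g_1$. Part (ii) follows from Proposition \ref{zero} and Lemma \ref{perturb}. The lower bounds use only $\sss$ policies, and the upper bounds hold for a class that contains them.
\end{proof}

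\section{Conclusions and future work}\label{future}

Under the hypotheses of \cite{J}, $\sss$ policies guarantee a positive fraction of the optimal profit exactly when the cost is concave and the system is new, and that fraction is one half. Of the three costs in the numerical section of \cite{J}, the functions $\sqrt{r+0.5}$ and $3(1-e^{-10r})$ have this guarantee and $r^2$ does not. This is a statement about the worst case, and not about the particular data used there.

We have not determined $\rho_n(H,1)$ for concave $H$ and $n\ge2$, beyond the bound $\rho_n(H,1)\ge\frac12$. Does it tend to $1$, and how fast? The best constant in the uniform bound of Theorem \ref{guarantee} lies between $1$ and $2$, by Proposition \ref{half}. Finally, the benefit constructed in Lemma \ref{cycle} is not concave, whereas the example giving $\frac12$ has an affine benefit. It would be useful to know the worst-case ratios in Theorem \ref{main}(ii) when $G$ is required to be concave, as it is in \cite{JS}.

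\appendix
\section{Proof of Lemma \ref{basic}}\label{app}

\begin{proof}
(a) Consider the equation $f(x)=\int_0^x(g-\cD f)/c$ on $[0,1]$, with $f=0$ on $(-\infty,0]$. Since $|\cD f(x)|\le(2\lambda+\delta)\sup_{t\le x}|f(t)|$, Picard iteration gives a continuous solution. It is Lipschitz and satisfies $\cL f=g$. As $\cD f$ is continuous, $f\in C^1[0,1]$ when $g$ is continuous. Formula \eqref{dynkin} with $\tau=\tau^0$ shows that $f=U^g$.

(b) Drive two processes by the same shocks, the first with an initial level no larger and a wear rate no smaller than the second. By comparison of ordinary differential equations between shocks, the first stays below the second until it fails.

(c) The process started at $x$ stays in $[0,x]$ until failure, so this is \eqref{dynkin} with $\tau=\tau^0$.

(d) Given a policy, apply \eqref{dynkin} between consecutive repairs up to time $\tau_j\wedge\tau^\nu$. At each repair $f$ increases by at most the cost paid. Since $f\ge0$ and $\cL f\ge G$, the expected profit collected before that time is at most $f(r)$. Letting $j\to\infty$, with monotone convergence applied separately to benefits and costs, gives $J(r,\nu)\le f(r)$.
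\end{proof}

\end{document}
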